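# The Price of Adaptive Corruption in General Noise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An oblivious adversary corrupts the data distribution before sampling, while an adaptive adversary corrupts the sample after seeing it. Blanc, Lange, Malik and Tan asked whether robustness to the first can be upgraded to robustness to the second, for all algorithms and all noise models that are local and closed under mixtures. The answer was known for optimal transport budgets. We show that the upgrade is always possible and determine its worst-case price: on a domain of $N\ge n^6$ points, $n$ samples become $\Theta(n^4\log^2N)$. The lower bound holds for every algorithm, and the best earlier separation was nearly quadratic. We also characterize the mixture-closed models in which the two adversaries are equivalent in both directions.

## 1 Introduction

A robustness guarantee depends on what the adversary may change and on what it knows when it acts. Population-level analyses let the adversary replace the data distribution by a nearby one, from which the learner then samples independently. An attacker who tampers with a stored data set knows more. It can exploit the accidental features of that particular sample, and the corrupted points need not be independent.

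Blanc et al. (2022) asked whether this extra knowledge can always be neutralized by collecting more data. In their formulation, a noise model is a budget on a cost between two distributions, subject to two mild conditions. They gave a positive answer for statistical query algorithms in all such models, and for all algorithms under additive noise. Blanc and Valiant (2025) then treated all algorithms under transport costs, in which the adversary pays separately for each point it moves.

Two gaps remain. Many natural budgets, including the Kolmogorov distance and maximum mean discrepancy, are not transport costs, because changes to different points can cancel. Moreover, the number of extra samples needed is unknown: the existing upper bound is quartic, and the existing lower bound is nearly quadratic.

We answer the general question and determine its sample complexity. On a domain of $N$ points:

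1. *Robustness always transfers.* Running an $n$-sample algorithm on a random subsample of $O(n^4\log^2N/\varepsilon^4)$ points increases its failure probability by at most $\varepsilon$ (Theorem 3.1).
2. *Two-sided equivalence is an estimation problem.* Even without locality, the adversaries are polynomially equivalent exactly when worst-case means can be estimated from polynomially many clean samples (Theorem 4.2).
3. *The quartic price is necessary.* Some testing problems take $n$ samples under oblivious corruption and $\Omega(n^4\log^2N)$ samples under adaptive corruption (Theorem 5.1).

All three results concern the optimal value of the adversary's optimization problem. The advantage of adaptivity is the bias of that value when the data distribution is replaced by the empirical distribution.

### 1.1 Related work

The closest work is Blanc and Valiant (2025). For transport costs that allow at most $d$ destinations per point, they prove two-sided equivalence with $O(n^4\log^2d/\varepsilon^4)$ samples. Their bound is stronger than ours when $\log d\ll\log N$. They also give a nearly quadratic separation for all algorithms, and an $\tilde\Omega(n\log d)$ lower bound for subsampling.

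Our upper bound follows their plan of conditioning on a few corrupted points and then repairing the resulting distribution. The conditioning step is known as pinning or correlation rounding (Montanari, 2008; Barak et al., 2011; Raghavendra and Tan, 2012). We carry out the repair by convex duality, which needs no transport structure. The main new contributions are the characterization and the matching lower bound.

Zhu et al. (2022) formulate both adversaries for general discrepancies. Canonne et al. (2023) separate them polynomially for Gaussian mean testing, and Vallinayagam et al. (2026) compare them for binary hypothesis testing. Lechner et al. (2025) show that learnability need not transfer on infinite domains.

Worst-case means are also the basic object of distributionally robust optimization. Duchi and Namkoong (2021) study their estimation for divergence balls. For transport balls on finite spaces, Xue et al. (2020) describe their first-order sensitivity through optimal dual variables. Lemma 3.2 uses the same device, in the form of supergradients, for general noise models.

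## 2 The adversary's problem

Consider an algorithm that reads $n$ points. Let $f(z_1,\dots,z_n)\in[0,1]$ be its probability of failing on that input. The adversary wants to make the expected value of $f$ large.

**Mathematical preliminaries.** The domain $\mathcal X$ has $N\ge2$ points, and $\Delta$ is the set of distributions on it. We write $Ph$ for the integral of $h$ under $P$, and $P^n$ for the product measure. The empirical distribution of $m$ independent draws from $P$ is $P_m$. Total variation distance is $\mathrm{TV}$, relative entropy is $\mathrm{KL}$, and logarithms are natural unless marked otherwise.

**Definition 2.1.** A *noise model* assigns to each $P\in\Delta$ a set $\mathcal B(P)\subseteq\Delta$ of permitted corruptions.

A cost $\rho$ and a budget $\eta$ give the model $\mathcal B(P)=\{Q:\rho(P,Q)\le\eta\}$. We use the following assumptions.

- **(A1)** Each $\mathcal B(P)$ is closed and contains $P$.
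- **(A2)** *Closure under mixtures.* The set $\{(P,Q):Q\in\mathcal B(P)\}$ is convex.
- **(A3)** *Locality, with constant $\ell\ge1$.* For all $P,P'$ and $Q'\in\mathcal B(P')$, some $Q\in\mathcal B(P)$ satisfies $\mathrm{TV}(Q,Q')\le\ell\,\mathrm{TV}(P,P')$.

Assumptions (A2) and (A3) are the two conditions of Blanc et al. (2022). Transport budgets satisfy them with $\ell=1$.

The oblivious adversary chooses $Q\in\mathcal B(P)$, and the algorithm receives a draw from $Q^n$. The largest failure probability it can cause is

$$V_f(P)=\max_{Q\in\mathcal B(P)}Q^nf.\tag{2.1}$$

The adaptive adversary sees $m$ clean points and returns a data set whose empirical distribution lies in $\mathcal B(P_m)$. We allow weighted data sets, so it may return any member of $\mathcal B(P_m)$. Our main lower bound uses only unweighted data sets of size $m$.

*Subsampling* draws $n$ points with replacement from the corrupted data and runs the original algorithm on them. Its worst-case failure probability is $\mathbb EV_f(P_m)$. The advantage of adaptivity is therefore

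$$\Gamma(n,m)=\sup_{P\in\Delta,\ f:\mathcal X^n\to[0,1]}\big\{\mathbb EV_f(P_m)-V_f(P)\big\}.$$

## 3 Transferring robustness by subsampling

We first state the upper bound, then give its two ingredients and a proof sketch. Complete proofs of all results are in Appendix A.

### 3.1 The upper bound

**Theorem 3.1 (Transfer of robustness).** Under (A1)–(A3), for all $n,m\ge1$,

$$\Gamma(n,m)\le\sqrt6\,n\Big(\frac{\ell\log^2N}{m}\Big)^{1/4}.$$

In particular, $\Gamma(n,m)\le\varepsilon$ whenever $m\ge36\,\ell\,n^4\log^2N/\varepsilon^4$.

The reduction calls the original algorithm once. It needs no knowledge of the noise model beyond $\ell$ and $N$.

### 3.2 Worst-case means and their sensitivity

For $h:\mathcal X\to[0,1]$, define the *worst-case mean*

$$\psi_h(P)=\max_{Q\in\mathcal B(P)}Qh.$$

This is (2.1) with $n=1$. By (A2) it is concave in $P$, so Jensen's inequality shows that adaptivity gives no advantage when $n=1$. For larger $n$, the function $V_f$ need not be concave. Its bias is nevertheless controlled by the sensitivity of worst-case means.

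**Lemma 3.2 (Sensitivity).** Under (A1)–(A3), for all $h,P,P'$,

$$\psi_h(P')-\psi_h(P)\le3\sqrt{\ell\,\mathrm{KL}(P'\|P)}.$$

**Proposition 3.3 (From means to algorithms).** Assume (A1) and (A2). Suppose that $\gamma\ge0$ and $L>0$ satisfy

$$\psi_h(P')-\psi_h(P)\le\gamma+3\sqrt{L\,\mathrm{KL}(P'\|P)}\quad\text{for all }h,P,P'.$$

Then $\Gamma(n,m)\le n\gamma+\sqrt6\,n\,(L\log^2N/m)^{1/4}$.

### 3.3 Proof sketch of Theorem 3.1

Condition on fewer than $k$ draws from the corrupted data. For a suitable number of draws, the next $n$ are within about $n\sqrt{\log N/k}$ of being independent. By (A2), their common law is a permitted corruption of the conditional mean of $P_m$.

The conditioning reveals at most $k\log N$ nats about $m$ independent points, so that conditional mean is close to $P$. By Lemma 3.2, passing to a permitted corruption of $P$ itself costs about $n\sqrt{\ell k\log N/m}$. Balancing the two errors gives the theorem.

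## 4 Deciding whether the adversaries are equivalent

Theorem 3.1 gives the direction needed to transfer guarantees. Equivalence also asks that the adaptive adversary be no weaker than the oblivious one. In this section we determine when both directions hold, without assuming locality.

### 4.1 A characterization

A procedure that reads corrupted data is described by its failure probability $F:\Delta\to[0,1]$. Subsampling corresponds to $F(Q)=Q^nf$.

**Definition 4.1.** The procedure $F$ is *$\varepsilon$-equivalent to $f$ at sample size $m$* if

$$\Big|\mathbb E\sup_{Q\in\mathcal B(P_m)}F(Q)-V_f(P)\Big|\le\varepsilon\quad\text{for all }P.$$

Let $M(n,\varepsilon)$ be the least $m$ at which every $f:\mathcal X^n\to[0,1]$ has an $\varepsilon$-equivalent procedure.

Let $r(\varepsilon)$ be the least $r\ge1$ such that every $h:\mathcal X\to[0,1]$ has an estimator $T_h:\mathcal X^r\to[0,1]$ with

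$$|P^rT_h-\psi_h(P)|\le\varepsilon\quad\text{for all }P.$$

This definition constrains only the bias. Averaging $O(\varepsilon^{-2})$ independent copies also makes the random error at most $\varepsilon$ with high probability.

**Theorem 4.2 (Equivalence and estimability).** Assume (A1) and (A2), and let $0<\varepsilon\le1$. Then $M(n,\varepsilon)\ge r(\varepsilon)$. Conversely, with $r=r(\varepsilon/4n)$, subsampling is $\varepsilon$-equivalent to every $f:\mathcal X^n\to[0,1]$ whenever

$$m\ge\frac{576\,r\,n^4\log^2N}{\varepsilon^4}+\frac{12\,r^2n^3}{\varepsilon^2}.$$

Thus, for any family of such models, $M(n,\varepsilon)$ is polynomial in $(n,1/\varepsilon,\log N)$ if and only if $r(\varepsilon)$ is polynomial in $(1/\varepsilon,\log N)$.

### 4.2 Examples

**Proposition 4.3.** The following models satisfy (A1) and (A2).

**(a) Integral probability metrics.** Let $\rho(P,Q)=\|Q-P\|_{\mathcal F}=\sup_{\phi\in\mathcal F}|Q\phi-P\phi|$, where $\mathcal F\subseteq[0,1]^{\mathcal X}$, and let $0<\eta\le1$. Then (A3) holds with $\ell=1/\eta$. If $\mathbb E\|P_r-P\|_{\mathcal F}\le\sqrt{D/r}$ for all $P$ and $r$, then $r(\varepsilon)\le\lceil D/(\eta\varepsilon)^2\rceil$.

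**(b) Power divergences.** For $\alpha>1$, let $\rho(P,Q)=P|dQ/dP-1|^\alpha$, with infinite cost unless $Q\ll P$. Then

$$r(\varepsilon)\le\Big\lceil\big((1+\eta^{1/\alpha})/\varepsilon\big)^{2\alpha/(\alpha-1)}\Big\rceil.$$

**(c) Relative entropy.** If $\rho(P,Q)=\mathrm{KL}(Q\|P)$ and $\eta>0$, then $r(\varepsilon)\ge\varepsilon e^{\eta/(3\varepsilon)}$ for $\varepsilon\le1/3$.

**(d) Paired deletion.** On $([K]\times\{\pm1\})\cup\{\bot\}$, let the adversary move equal masses from $(c,+1)$ and $(c,-1)$ to $\bot$, for each $c\in[K]$. Then (A3) holds with $\ell=3$, but $r(1/4)\ge\sqrt K$.

Polynomial equivalence therefore holds for the Kolmogorov distance, for maximum mean discrepancy with a bounded kernel, and for $\chi^2$ budgets. It fails for relative entropy. Part (d) shows that (A1)–(A3) do not suffice for a two-sided version of Theorem 3.1.

## 5 Lower bounds

### 5.1 A quartic separation

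**Theorem 5.1.** There are absolute constants $c>0$, $\ell_0$ and $n_0$ with the following property. For all $n\ge n_0$ and $N\ge n^6$, there is a noise model on at most $N$ points that satisfies (A1)–(A3) with $\ell=\ell_0$, and a testing problem in that model, such that:

1. some $n$-sample test has error at most $0.01$ against the oblivious adversary;
2. for every $m\le c\,n^4\log^2N$, every $m$-sample test has worst-case error at least $0.47$ against the adaptive adversary.

Moreover, $\Gamma(n,m)\ge0.94$ for all these $m$. This last statement also holds for an integral probability metric whose budget is an absolute constant.

At constant accuracy and locality, Theorems 3.1 and 5.1 match up to a constant factor.

### 5.2 The construction

We divide the domain into *raw* and *marked* points. The following lemma supplies the noise models.

**Lemma 5.2.** Let $\|\cdot\|$ be a seminorm on signed measures with $\|\nu\|\le C_0\|\nu\|_1$. Let $\mathcal C$ be a closed convex cone of nonnegative measures on the marked points. Then

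$$\mathcal B(P)=\big\{Q\in\Delta:\ \|Q-P\|\le1,\ (Q-P)|_{\rm marked}\in\mathcal C\big\}$$

satisfies (A1)–(A3) with $\ell=2C_0+2$.

Set $\kappa=1/1600$, $\Lambda=50/\kappa$ and $c_0=\kappa/40000$. Define

$$G=\lfloor c_0n^2\rfloor,\qquad J=\lfloor\log_2(c_0n)\rfloor,\qquad b=\lfloor\tfrac18\log_2N\rfloor,\qquad K=Gb^2.$$

**Domain.** A *cell* is a triple $c=(g,i,j)\in[G]\times[b]\times[b]$, and $g$ is its *group*. An *address* is a pair $t=(c,\xi)$ with $\xi\in\mathbb F_2^b$.

- A raw point is a pair $(t,s)$ with $s\in\{\pm1\}$.
- A marked point is a tuple $z=(t,x,y,\delta)$ with $x,y\in\mathbb F_2^b$ and a *tag* $\delta\in\{1,\frac12,\dots,2^{-J}\}$. Its sign is $\sigma(z)=(-1)^{x_j}$.

Let $W=(W_g)_{g\in[G]}$ be a list of $b\times b$ matrices over $\mathbb F_2$. A marked point is *honest for $W$* if $x$ is row $i$ of $W_g$ and $y=W_g\xi$. An ordered pair $(z,z')$ of marked points *conflicts* if

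$$g=g'\quad\text{and}\quad\langle x,\xi'\rangle\ne y'_i.$$

This is the matrix fingerprint check of Freivalds (1977). Points that are honest for the same $W$ never conflict.

**Noise model.** Let $e_c$ denote the coordinate vectors of $\mathbb R^K$. Define

$$a(z)=\begin{cases}s\,e_c&z\text{ raw},\\ \delta\,\sigma(z)\,e_c&z\text{ marked},\end{cases}\qquad w(z)=\begin{cases}0&z\text{ raw},\\ 1-(1-\kappa)\delta&z\text{ marked}.\end{cases}$$

Writing $\nu_{\rm ad}$ for the address marginal of $\nu$, set

$$\|\nu\|=\Lambda\|\nu_{\rm ad}\|_1+\|\nu a\|_1+|\nu w|.\tag{5.1}$$

We apply Lemma 5.2 with $\mathcal C$ the cone of all nonnegative measures on the marked points. This gives $\ell_0=2\Lambda+6$.

**Testing problem.** Under the null, the data distribution $P^0$ is uniform on the raw points. Under the alternative it is $P^{W,\delta}$ for some $W$ and $\delta$. This is the law of a uniform address marked honestly for $W$ with tag $\delta$. Neither adversary can alter the alternative, since marked mass cannot be removed.

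### 5.3 Proof sketch of Theorem 5.1

To imitate the alternative, an adversary must mark nearly every point with one tag $\delta$. The budget then forces the marked signs to approximate the sign imbalance of the clean data, magnified by $1/\delta$.

The null distribution has no imbalance. The oblivious adversary must therefore do one of two things. It can leave mass $\Omega(\delta)$ on raw points or other tags, which $n$ samples detect because $\delta\ge1/(c_0n)$. Or it can use both signs within cells, which creates conflicts. These are detected through collisions, because there are at most $c_0n^2$ groups.

A sample of size $m\ge K$ has an imbalance of order $\sqrt{K/m}$. The adaptive adversary takes a tag of that order and follows the majority sign in each cell. This works up to $m\asymp Kn^2\asymp n^4\log^2N$.

### 5.4 The remaining exponents

**Proposition 5.3.**

**(a)** For every sufficiently large power of four $K$, there is a model on $6K$ points that satisfies (A1)–(A3) with $\ell=6$ and has $\Gamma(2,m)\ge10^{-3}m^{-1/4}$ at $m=K^2/16$.

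**(b)** For every integer $\ell\ge1$, there is a model on $2\ell$ points that satisfies (A1)–(A3) and has $\Gamma(2,m)\ge1/2$ for all $m\le\ell$.

Together with Theorem 5.1, this shows that none of the four exponents in the sample size $\ell\,n^4(\log N)^2\varepsilon^{-4}$ can be lowered, even if the others are raised.

## 6 Summary and discussion

Subsampling transfers robustness from oblivious to adaptive adversaries in every local, mixture-closed noise model on a finite domain. Its cost of $\Theta(n^4\log^2N)$ samples is optimal among all algorithms in the worst case. Two-sided polynomial equivalence holds exactly when worst-case means can be estimated from polynomially many samples.

Our lower bounds are jointly tight in $n$ and $N$, while the exponents of $\varepsilon$ and $\ell$ are shown to be optimal separately and only for subsampling. The hard models are built for the purpose and give both adversaries exactly the same budget. Particular models, or comparisons with unequal budgets, may have a lower price.

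## A Proofs

### A.1 Proofs of results in Section 3

For $Q\in\Delta$ and a nonempty compact convex set $\mathcal K\subseteq\Delta$, the minimax theorem gives

$$\min_{Q'\in\mathcal K}\mathrm{TV}(Q,Q')=\max_{h\in[0,1]^{\mathcal X}}\Big\{Qh-\max_{Q'\in\mathcal K}Q'h\Big\}.\tag{A.1}$$

*Proof of Lemma 3.2.* The function $\psi_h$ is concave, takes values in $[0,1]$, and is $\ell$-Lipschitz in total variation. Suppose first that $P$ has full support. A supergradient at $P$ gives a function $g$ with $Pg=\psi_h(P)$ and $P'g\ge\psi_h(P')$ for all $P'$.

Taking $P'$ to be a point mass shows that $g\ge0$. Moving a small mass $t$ from $x$ to $y$ gives $-\ell t\le t(g(y)-g(x))$, so $\max g-\min g\le\ell$. Hence $\bar g=g-\min g$ satisfies $0\le\bar g\le\ell$ and $P\bar g\le1$. In particular, $P\bar g^2\le\ell$.

Let $d(x)=\sqrt{P'(x)}-\sqrt{P(x)}$. By the Cauchy–Schwarz inequality,

$$\psi_h(P')-\psi_h(P)\le\sum_x\bar g(x)\Big(d(x)^2+2\sqrt{P(x)}\,d(x)\Big)\le\ell\|d\|_2^2+2\sqrt\ell\,\|d\|_2.$$

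The left side is also at most one, so it is at most $3\sqrt\ell\,\|d\|_2$. This bound extends to every $P$ by continuity. Finally, $\|d\|_2^2\le\mathrm{KL}(P'\|P)$. ∎

*Proof of Proposition 3.3.* Fix $P$ and $f$. Let $X_1,\dots,X_m$ be the clean sample, and let $\widehat Q\in\mathcal B(P_m)$ attain $V_f(P_m)$. Given the sample, draw $Z_1,Z_2,\dots$ independently from $\widehat Q$.

Let $H_j=H(Z_{j+1}\mid Z_1,\dots,Z_j)\in[0,\log N]$ denote the conditional entropies. For any $k\ge1$, telescoping gives

$$\sum_{j=0}^{k-1}\sum_{i=0}^{n-1}(H_j-H_{j+i})\le\sum_{i=0}^{n-1}i\log N\le\frac{n^2\log N}2.$$

Choose $j\le k-1$ whose inner sum is at most $n^2\log N/(2k)$. Put

$$Y=(Z_1,\dots,Z_j),\qquad Q_Y=\mathbb E[\widehat Q\mid Y],\qquad P_Y=\mathbb E[P_m\mid Y].$$

Given $Y$, each of $Z_{j+1},\dots,Z_{j+n}$ has law $Q_Y$. By the chain rule, the chosen inner sum is the expected relative entropy of their conditional joint law with respect to $Q_Y^n$. The inequalities of Pinsker and Jensen now yield

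$$\mathbb EV_f(P_m)=\mathbb Ef(Z_{j+1},\dots,Z_{j+n})\le\mathbb E\,Q_Y^nf+\frac n2\sqrt{\frac{\log N}k}.\tag{A.2}$$

By convexity of relative entropy and independence of the $X_i$,

$$\mathbb E\,\mathrm{KL}(P_Y\|P)\le\frac1m\sum_iI(X_i;Y)\le\frac{H(Y)}m\le\frac{(k-1)\log N}m.\tag{A.3}$$

By (A2), $Q_Y\in\mathcal B(P_Y)$. So (A.1) and the hypothesis give

$$\min_{Q\in\mathcal B(P)}\mathrm{TV}(Q_Y,Q)\le\max_h\{\psi_h(P_Y)-\psi_h(P)\}\le\gamma+3\sqrt{L\,\mathrm{KL}(P_Y\|P)}.$$

Combining this with $\mathrm{TV}(Q_Y^n,Q^n)\le n\,\mathrm{TV}(Q_Y,Q)$, (A.2) and (A.3), we obtain

$$\mathbb EV_f(P_m)-V_f(P)\le n\gamma+\frac n2\sqrt{\frac{\log N}k}+3n\sqrt{\frac{L(k-1)\log N}m}.$$

Take $k=\lceil\frac16\sqrt{m/L}\rceil$. Each of the last two terms is then at most $\frac{\sqrt6}2n(L\log^2N/m)^{1/4}$. ∎

*Proof of Theorem 3.1.* By Lemma 3.2, Proposition 3.3 applies with $\gamma=0$ and $L=\ell$. ∎

### A.2 Proofs of results in Section 4

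*Proof of Theorem 4.2.* For the lower bound, take $f(z_1,\dots,z_n)=h(z_1)$, so that $V_f=\psi_h$. If $F$ is $\varepsilon$-equivalent to $f$ at sample size $m$, then $\sup_{Q\in\mathcal B(P_m)}F(Q)$ estimates $\psi_h(P)$ with bias at most $\varepsilon$. Hence $r(\varepsilon)\le M(n,\varepsilon)$.

For the upper bound, put $\gamma=\varepsilon/(4n)$. Using the estimators $T_h$ and Pinsker's inequality,

$$\psi_h(P')-\psi_h(P)\le2\gamma+\mathrm{TV}\big((P')^r,P^r\big)\le2\gamma+\sqrt{r\,\mathrm{KL}(P'\|P)/2}.$$

Proposition 3.3 with $L=r$ gives $\Gamma(n,m)\le\varepsilon/2+\varepsilon/2$.

It remains to bound $\mathbb EV_f(P_m)$ from below. The first step is a resampling argument of the kind used by Blanc et al. (2022). Let $t=\lceil2nr^2/\varepsilon\rceil\le3nr^2/\varepsilon$, and draw $r$ points with replacement from a clean sample of size $t$. An index repeats with probability at most $r^2/(2t)\le\gamma$, and otherwise the points have law $P^r$. Applying the bias guarantee first at $P_t$ and then at $P$ gives

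$$\mathbb E\psi_h(P_t)\ge\mathbb E\,(P_t)^rT_h-\gamma\ge P^rT_h-2\gamma\ge\psi_h(P)-3\gamma.\tag{A.4}$$

Let $\mathcal K$ be the set of means $\mathbb E\widehat Q$ over all rules that select $\widehat Q\in\mathcal B(P_t)$. This set is compact and convex, and $\max_{Q'\in\mathcal K}Q'h=\mathbb E\psi_h(P_t)$. Let $Q$ attain $V_f(P)$. By (A.1) and (A.4), some rule has a mean $\bar Q$ with $\mathrm{TV}(Q,\bar Q)\le3\gamma$.

Split the $m$ clean points into blocks of size $t$ and a remainder of size less than $t$. Apply the rule to each block and leave the remainder unchanged. By (A1) and (A2), the mixture of the results, weighted by size, lies in $\mathcal B(P_m)$.

With probability at least $1-(n+\binom n2)t/m\ge1-n^2t/m$, the $n$ subsampled points come from distinct full blocks. Given this event, their law is $\bar Q^n$. Therefore

$$\mathbb EV_f(P_m)\ge V_f(P)-3n\gamma-n^2t/m\ge V_f(P)-\varepsilon.\qquad∎$$

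*Proof of Proposition 4.3.* The costs in (a)–(c) are jointly convex, lower semicontinuous, and zero when $Q=P$. The constraints in (d) are linear and permit $Q=P$. This gives (A1) and (A2).

(a) Let $Q'\in\mathcal B(P')$ and $s=\|P-P'\|_{\mathcal F}\le\mathrm{TV}(P,P')$. Then $Q=(\eta Q'+sP)/(\eta+s)$ lies in $\mathcal B(P)$, and $\mathrm{TV}(Q,Q')\le s/\eta$. This proves (A3), and also $|\psi_h(P)-\psi_h(P')|\le s/\eta$. Now take $T_h=\psi_h(P_r)$.

(b) Take $T_h=\psi_h(P_r)$ again. Its mean is at most $\psi_h(P)$ by concavity.

Given the sample, couple $X\sim P$ and $X'\sim P_r$ so as to minimize $d=\mathbb E|h(X)-h(X')|$. Let $q$ be the density with respect to $P$ of a maximizer for $\psi_h(P)$. By Jensen's inequality, the distribution with density $\mathbb E[q(X)\mid X']$ with respect to $P_r$ lies in $\mathcal B(P_r)$. Hölder's inequality then gives

$$\psi_h(P)-\psi_h(P_r)\le\mathbb E\big[q(X)\,|h(X)-h(X')|\big]\le d+\eta^{1/\alpha}d^{1-1/\alpha}.$$

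The number $d\le1$ is the $L^1$ distance between the true and empirical distribution functions of $h$. Its mean is therefore at most $r^{-1/2}$. So the bias is at most $(1+\eta^{1/\alpha})\,r^{-(\alpha-1)/(2\alpha)}$.

(c) Let $P$ be a point mass at $x$. Obtain $P'$ by moving mass $\tau=e^{-\eta/(3\varepsilon)}$ to a point $y\ne x$, and let $h$ be the indicator of $y$. Then $\psi_h(P)=0$.

By convexity, mixing $P'$ with weight $3\varepsilon$ on $y$ costs at most $3\varepsilon\log(1/\tau)=\eta$. So $\psi_h(P')\ge3\varepsilon$. Bias at most $\varepsilon$ at both distributions forces $\varepsilon\le\mathrm{TV}((P')^r,P^r)\le r\tau$.

(d) Suppose that $Q'$ deletes mass $d_c$ from each sign of $c$ in $P'$. In $P$, delete $\min\{d_c,P(c,+1),P(c,-1)\}$ instead. These amounts fall short of the $d_c$ by at most $\mathrm{TV}(P,P')$ in total, which gives $\ell=3$.

Let $h$ be the indicator of $\bot$. The uniform distribution on $[K]\times\{\pm1\}$ has $\psi_h=1$. The uniform distribution on $\{(c,s_c):c\in[K]\}$ has $\psi_h=0$ for every choice of signs $s_c$. When the signs are uniformly random, samples from the two can be coupled to agree unless some $c$ repeats. Bias at most $1/4$ therefore requires $r^2/(2K)\ge1/2$. ∎

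### A.3 Proofs of results in Section 5

*Proof of Lemma 5.2.* Assumptions (A1) and (A2) are immediate. Let $Q'\in\mathcal B(P')$ and $\tau=\mathrm{TV}(P,P')$. Decompose $\nu=Q'-P'$ into its positive and negative parts $\nu^+$ and $\nu^-$. The measure $\nu^-$ is supported on raw points and satisfies $\nu^-\le P'$.

Let $\mu^-=\min(\nu^-,P)$, which has at most $\tau$ less mass than $\nu^-$. Let $\mu^+$ be the multiple of $\nu^+$ with the same mass as $\mu^-$, and put $\mu=\mu^+-\mu^-$. Then $\|\mu-\nu\|_1\le2\tau$, so $\|\mu\|\le1+\zeta$ with $\zeta=2C_0\tau$.

The measure $Q=P+\mu/(1+\zeta)$ is a probability distribution. On marked points, $Q-P$ is a nonnegative multiple of $\nu$. Thus $Q\in\mathcal B(P)$, and

$$\mathrm{TV}(Q,Q')\le\tfrac12\big(\|P-P'\|_1+\|\mu-\nu\|_1+\zeta\|\mu\|_1\big)\le2\tau+\zeta.\qquad∎$$

The remaining proofs use two standard facts. First, let $S$ be a sum of $m$ independent symmetric variables in $\{0,\pm1\}$, each nonzero with probability $1/K$, and put $\lambda=m/K$. Then $\mathbb ES^2=\lambda$, and

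$$\mathbb ES^4\le\lambda+3\lambda^2,\qquad\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\frac12\min(\lambda,\sqrt\lambda).\tag{A.5}$$

Second, suppose that a function of $m$ independent variables changes by at most $2u$ when one variable is replaced. Then its variance is at most $mu^2$, by the Efron–Stein inequality.

*Proof of Theorem 5.1.* We take $n_0$ large enough throughout. The domain has at most $K8^b(J+2)\le n^316^b\le N$ points. Also $K4^J\ge c\,n^4\log^2N$ for an absolute constant $c>0$.

**Part 1: the oblivious adversary.** The test declares the alternative exactly when all $n$ points are marked, their tags agree, and no pair conflicts. It never errs under the alternative.

Let $Q\in\mathcal B(P^0)$, and let $U$ be the uniform distribution on addresses. Since $P^0a=0$ and $P^0w=0$,

$$\Lambda\|Q_{\rm ad}-U\|_1+\|Qa\|_1+Qw\le1.\tag{A.6}$$

Let $\delta$ be a tag of largest mass under $Q$, and write this mass as $1-\beta$. All $n$ points are marked with a common tag with probability at most $(1-\beta)^{n-1}$. If $\beta>\kappa\delta/100$, this is below $0.01$, because $\delta\ge1/(c_0n)$. We may therefore assume that $\beta\le\kappa\delta/100$.

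*Both signs occur.* Let $q_c^\pm$ be the mass of marked points with tag $\delta$, cell $c$ and sign $\pm1$. Then

$$\|Qa\|_1\ge\delta\sum_c|q_c^+-q_c^-|-\beta,\qquad Qw\ge1-\beta-(1-\kappa)\delta.$$

Substituting into (A.6) gives

$$\Lambda\|Q_{\rm ad}-U\|_1+\delta\sum_c|q_c^+-q_c^-|\le(1-0.98\kappa)\delta.$$

It follows that $\mathrm{TV}(Q_{\rm ad},U)\le\kappa/100$, and that

$$\sum_c\min(q_c^+,q_c^-)=\frac12\Big(1-\beta-\sum_c|q_c^+-q_c^-|\Big)\ge0.485\kappa.$$

Restrict $Q$ to the marked points with tag $\delta$, and scale it down at each address where its mass exceeds that of $U$. Call the result $R$. The scaling removes mass at most $\kappa/100$, so $R$ has mass at least $1-0.02\kappa$.

Complete $R$ to a probability distribution $\bar R\ge R$ on marked points with address marginal $U$. Its masses by cell and sign satisfy

$$\sum_c\min(\bar R_c^+,\bar R_c^-)\ge0.475\kappa.$$

*Both signs create conflicts.* For $z'\sim\bar R$, define

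$$\pi_{g,i}(x)=\Pr\big(\langle x,\xi'\rangle\ne y_i'\mid g'=g\big).$$

Given $g'=g$, the vector $\xi'$ is uniform. Hence $\pi_{g,i}(x)+\pi_{g,i}(\tilde x)\ge1/2$ whenever $x\ne\tilde x$. Fix a minimizer $x^*$ of $\pi_{g,i}$. Every $x\neq x^*$ then has $\pi_{g,i}(x)\ge1/4$.

In cell $(g,i,j)$, all points of one of the two signs have $x\ne x^*$. An independent point lies in the same group with probability $1/G$. Therefore

$$(\bar R\otimes\bar R)(\text{conflict})\ge\frac{0.475\kappa}{4G}.$$

Conflicts require equal groups, so replacing each factor $\bar R$ by $R$ loses at most $0.02\kappa/G$. Hence

$$p:=(R\otimes R)(\text{conflict})\ge\frac{\kappa}{20G}.$$

*A conflict is observed.* Generate each sample point using the decomposition $Q=R+(Q-R)$. Let $n'=\lfloor n/2\rfloor$. Let $C$ count the conflicting pairs in which both points come from $R$, the first is among the first $n'$ points, and the second is among the next $n'$. Then $\mathbb EC=n'^2p$.

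Disjoint pairs are independent. Two pairs that share one point are both counted with probability at most $p/G$, since each group has $R$-mass at most $1/G$. Thus $\operatorname{Var}C\le n'^2p+2n'^3p/G$. By Chebyshev's inequality,

$$\Pr(C=0)\le\frac{20G}{\kappa n'^2}+\frac{40}{\kappa n'}\le0.01.$$

**Part 2: the adaptive adversary.** Fix $m\le K4^J$ and draw $m$ points from $P^0$. Let $m_c$ be the number of points in cell $c$, and let $S_c$ be the sum of their signs. Define $W$ by

$$(-1)^{W_g(i,j)}=\operatorname{sign}S_{(g,i,j)},$$

with ties broken by independent fair coins. Given the addresses, these signs are independent and uniform. So $W$ is uniform and independent of the addresses.

Let $\delta$ be the smallest tag that is at least $\min(1,100\sqrt{K/m})$, and put $\mu=\min(m,\sqrt{Km})$. The threshold lies in $[2^{-J},1]$, so $\delta m\le200\mu$.

Keep every address and mark it honestly for $W$ with tag $\delta$. The resulting sample has exactly the law $\mathbb E_W(P^{W,\delta})^m$. Let $\widehat Q$ be its empirical distribution, and put

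$$A=\sum_c|S_c|,\qquad D=\sum_c(|S_c|-\delta m_c)_+.$$

By (5.1),

$$\|\widehat Q-P_m^0\|=\frac1m\sum_c\big|\delta m_c-|S_c|\big|+1-(1-\kappa)\delta=1+\kappa\delta-\frac{A-2D}m.$$

Since $\kappa\delta m\le\mu/8$, the corruption is permitted whenever $A\ge\mu/4$ and $D\le\mu/16$. We bound the probability that either condition fails.

By (A.5), $\mathbb EA\ge\mu/2$, and by the Efron–Stein inequality, $\operatorname{Var}A\le m$. Hence $\Pr(A<\mu/4)\le16/\min(m,K)$. If $m<K^{1/3}$, we argue differently: with probability at least $1-K^{-1/3}$ all sampled cells are distinct, and then $A=m=\mu$. In both cases,

$$\Pr(A<\mu/4)\le16K^{-1/3}\le0.01.$$

If $\delta=1$, then $D=0$. Otherwise $\delta\ge100\sqrt{K/m}$ and $\mu=\sqrt{Km}$. Using $(s-u)_+\le s^2/(4u)$ for $u>0$, and $\mathbb E[S_c^2\mid m_c]=m_c$, we obtain

$$\mathbb ED\le\frac K{4\delta}\le\frac\mu{400}.$$

By Markov's inequality, $\Pr(D>\mu/16)\le0.04$.

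The adversary returns the marked sample when this is permitted, and the clean sample otherwise. Its output is within $0.05$ in total variation of a mixture of alternatives. The two worst-case error probabilities of any test therefore sum to at least $0.95$.

**Part 3: subsampling.** Let $f$ be the indicator that the test of Part 1 declares the alternative. Part 1 gives $V_f(P^0)\le0.01$, and Part 2 gives $\mathbb EV_f(P_m^0)\ge0.95$.

Neither $P^0$ nor $P_m^0$ has marked mass, so removing the cone constraint changes neither quantity. The seminorm (5.1) is a supremum of integrals of functions bounded by $\Lambda+2$. After rescaling these functions into $[0,1]$, the remaining constraint is an integral probability metric with budget $1/(2\Lambda+4)$. ∎

*Proof of Proposition 5.3.* (a) The raw points are $(c,s)\in[K]\times\{\pm1\}$, and the marked points are $(c,x,y)\in[K]\times\{\pm1\}^2$. Put $\delta=80/\sqrt K\le1$ and $\theta=4/20^4$. Let $a=se_c$ on raw points and $a=\delta xe_c$ on marked points. Apply Lemma 5.2 with $C_0=2$ to

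$$\|\nu\|=\|\nu a\|_1+(1-\theta\delta)\,|\nu(\text{marked})|,$$

where $\mathcal C$ consists of the nonnegative measures on marked points that give equal mass to every $c$.

Let $P$ be uniform on the raw points, and let $\mathsf H$ be a $K\times K$ Hadamard matrix. Define $f(z,z')=(1+x\,\mathsf H_{cc'}\,y')/2$ if both points are marked, and $f=0$ otherwise.

Suppose that $Q$ has marked mass $1-\beta$, spread uniformly over $c$. Let $u_c$ and $v_c$ be the conditional means of $x$ and $y$ given $c$. Then

$$Q^2f=\tfrac12(1-\beta)^2\big(1+u^\top\mathsf Hv/K^2\big).$$

For $Q\in\mathcal B(P)$, the budget gives $(1-\beta)\|u\|_1/K\le\theta+2\beta/\delta$. Also $|u^\top\mathsf Hv|\le\sqrt K\|u\|_2\|v\|_2\le K\|u\|_1^{1/2}$. Maximizing over $\beta$,

$$V_f(P)\le\frac12+\max_{\beta\ge0}\Big\{-\frac\beta2+\frac{\sqrt\theta+\sqrt{2\beta/\delta}}{2\sqrt K}\Big\}=\frac12+\frac{\sqrt\theta}{2\sqrt K}+\frac1{4\delta K}\le\frac12+\frac{0.0057}{\sqrt K}.$$

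For the adaptive adversary, let $S_c$ be the signed counts and put $\lambda=m/K\ge1$. Let $u_c$ be $KS_c/(\delta m)=S_c/(20\sqrt\lambda)$ clipped to $[-1,1]$, and let $v=\operatorname{sign}(\mathsf H^\top u)$. Let $Q^*$ be a fully marked distribution, uniform over $c$, with these conditional means. Then

$$\|Q^*-P_m\|=1-\theta\delta+D,\qquad D=\sum_c\Big(\frac{|S_c|}m-\frac\delta K\Big)_+.$$

By (A.5) and the inequality $(t-1)_+\le t^4$, we have $\mathbb ED\le\theta\delta$ and $\mathbb E|u_c|\ge1/40-\theta$. The Efron–Stein inequality gives $\operatorname{Var}D\le1/m$, so $\zeta=(D-\theta\delta)_+$ has mean at most $m^{-1/2}$. The distribution $(Q^*+\zeta P_m)/(1+\zeta)$ lies in $\mathcal B(P_m)$ and is within $\zeta$ of $Q^*$ in total variation.

Given their magnitudes, the nonzero $u_c$ have independent uniform signs. Khintchine's inequality, $\mathbb E|\sum_c\pm t_c|\ge\|t\|_2/\sqrt2$, gives

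$$\mathbb E\|\mathsf H^\top u\|_1\ge K\,\mathbb E\|u\|_2/\sqrt2\ge\sqrt{K/2}\ \mathbb E\|u\|_1.$$

Therefore

$$\mathbb EV_f(P_m)\ge\frac12+\frac{1/40-\theta}{2\sqrt{2K}}-\frac2{\sqrt m}\ge\frac12+\frac{0.0088}{\sqrt K}-\frac8K.$$

For large $K$, the gap between the two values is at least $0.002/\sqrt K=10^{-3}m^{-1/4}$.

(b) Let $\mathcal B(P)=\{Q\in\Delta:Q\le\ell P\}$, which satisfies (A1) and (A2). If $Q'\le\ell P'$, then truncating $Q'$ at $\ell P$ removes mass at most $\ell\,\mathrm{TV}(P,P')$. This mass can be put back without exceeding $\ell P$, which proves (A3).

Let $P$ be uniform on $2\ell$ points, and let $f(z,z')=\mathbf 1\{z=z'\}$. Every $Q\in\mathcal B(P)$ has atoms of mass at most $1/2$, so $V_f(P)\le1/2$. If $m\le\ell$, then $\mathcal B(P_m)$ contains the point mass at any sample point, so $V_f(P_m)=1$. ∎
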